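# Beyond the $H\log K$ Barrier: Optimal Batch Complexity for Gap-Dependent Regret in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many batches are needed for gap-dependent regret in an episodic Markov decision process with $S$ states per layer, $A$ actions, horizon $H$ and $K$ episodes. We give an algorithm that has logarithmic regret and uses $O(\log K+H\min\{S,\log K\})$ batches. For every regret level from polylogarithmic to $\sqrt K$, we determine the optimal number of batches up to universal constants, both for adaptive grids and for fixed grids. The two answers can differ quadratically. The algorithm builds on the adaptive-grid idea that Jin, Zhang and Zhou (2025) developed for best arm identification.

## 1 Introduction

A reinforcement learning system often collects many episodes in parallel and sees their outcomes only afterwards. Its running time then depends on the number of batches. This number is well understood when the goal is $\sqrt K$ regret. We study it for the stronger goal of logarithmic regret.

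**Episodic MDPs.** The states form disjoint layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, each of size at most $S$. There are $A$ actions, and $S,A,H\ge2$. Playing a pair $x=(s,a)$ gives a random reward in $[0,1]$ and, except in layer $H$, a state of the next layer drawn from $P(\cdot|x)$. The rewards and $P$ are unknown. Let $V^*$ and $Q^*$ be the optimal value functions. If episode $k$ uses the possibly randomized policy $\pi_k$, the regret is $\sum_{k=1}^K(V^*(s_1)-V^{\pi_k}(s_1))$.

**Batched Learning.** The episodes are divided into consecutive batches. The policies used in a batch are chosen when it starts, from the data of earlier batches. On a *fixed grid*, all batch lengths are set in advance. On an *adaptive grid*, each length is chosen when its batch starts. In neither case can a batch be interrupted in response to its own data.

**Regret and Batch Complexity.** Let $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta$ be the smallest positive gap, which we assume exists. Define
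$$C=\sum_x\frac1{\max\{\mathrm{gap}(x),\Delta\}}.$$
Fully sequential algorithms have regret $\tilde O(\mathrm{poly}(H)\,C+\mathrm{poly}(S,A,H))$ (Simchowitz & Jamieson, 2019; Chen et al., 2025).

For $\sqrt K$ regret, $O(H+\log\log K)$ batches on a fixed grid suffice (Zhang et al., 2022). For gap-dependent regret, the known low-adaptivity algorithms inspect every episode to decide when to change policy, so they are not batched. To our knowledge, the following question has remained open:

> *How many batches does gap-dependent regret require in an MDP, and does an adaptive grid reduce that number?*

### 1.1 Our contributions

Call an algorithm *$\Gamma$-good* if its expected regret is at most $\Gamma/\Delta$ on every MDP with parameters $S,A,H$.

**Theorem 1.** There is a universal constant $c_0$ with the following property. Let $\Gamma$ be an integer with $(SAH\log K)^{c_0}\le\Gamma\le\sqrt K$, and put
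$$L_\Gamma=\frac{\log K}{\log\Gamma},\qquad H_\Gamma=\frac H{\log_A\Gamma}.$$
The smallest worst-case number of batches of a $\Gamma$-good algorithm is
$$\Theta\big(L_\Gamma+H_\Gamma\min\{S,L_\Gamma\}\big)\ \text{ on an adaptive grid},\qquad \Theta\big(L_\Gamma+H_\Gamma L_\Gamma\big)\ \text{ on a fixed grid}.$$

The theorem combines two results. First, we give an algorithm, *Reinvested Action Elimination* (RAE), that attains both upper bounds. With $O(SH+\log K)$ batches it also has regret $\tilde O(H^5C+\mathrm{poly}(S,A,H))$, so it keeps the sum-of-inverse-gaps form of the sequential bounds. Second, we prove matching lower bounds for all randomized algorithms.

**Examples.** In the first two examples, $\Gamma$ is a sufficiently large power of $\log K$.

- **Ex. 1.** Let $S=A=2$ and $H=\log K$. An adaptive grid needs $\Theta(\log K/\log\log K)$ batches, and a fixed grid needs the square of that number.
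- **Ex. 2.** Let $A=2$ and $S=H=\log K$. Both grids need $\Theta((\log K/\log\log K)^2)$ batches. In contrast with $\sqrt K$ regret, the dependences on $H$ and $K$ multiply.
- **Ex. 3.** Suppose one deterministic policy beats all others by at least $\kappa>0$. With probability $1-1/K$, RAE uses $O(SH+\log(SAH/\kappa)+\log\log K)$ batches (Remark 2).

**Notations and Conventions.** Let $D=SAH$, which bounds the number of pairs. We write $d^\pi(x)$ and $d^\pi(s)$ for the probability that $\pi$ visits $x$ or $s$, and $d^\pi(x|s)$ when $\pi$ is started at $s$. A *mixture* draws a deterministic Markov policy afresh in each episode. We write $Pf(x)=\sum_{s'}P(s'|x)f(s')$, which is $0$ in layer $H$. We use $0/0=0$ and $v/0=\infty$ for $v>0$. The symbol $\log$ has base 2, and $\tilde O$ hides logarithmic factors.

## 2 Related work

Jin, Zhang and Zhou (2025) reduce the batch complexity of best arm identification by spending the estimated complexity of the eliminated arms on the survivors. They charge each batch either to a change in the eliminated set or to geometric growth of a complexity estimate. Both ideas guide our algorithm. For regret in batched bandits, Perchet et al. (2016) and Gao et al. (2019) give nearly tight bounds, and the latter show that adaptive grids improve them by at most logarithmic factors. Lyu and Huang (2026) separate the two kinds of grid for Lipschitz bandits with one bit of memory.

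The closest work on MDPs is that of Qiao et al. (2022) and Zhang et al. (2022), who treat $\sqrt K$ regret. Zhang et al. complement their upper bound with an $\Omega(H/\log_AK+\log\log K)$ lower bound. From these papers we take layer-by-layer exploration, the separate treatment of rarely seen transitions, optimal design over occupancy measures, and the use of locks in batch lower bounds.

Velegkas et al. (2022), Zheng et al. (2025) and Zhang et al. (2025) obtain gap-dependent regret with few *policy switches*. The last of these has regret $\tilde O(H^6SA/\Delta)$ and, under a uniqueness assumption, $O(H^2\log K)+\tilde O(H^3SA)$ switches. The switches are triggered by incoming data, and such a bound does not bound the number of batches (Qiao et al., 2022). These algorithms use deterministic policies, whereas ours randomizes.

Our proofs also use action elimination (Even-Dar et al., 2006), the counting of known states (Kearns & Singh, 2002), the $(1+1/H)$ recursion of Azar et al. (2017), and a self-bounding Cauchy–Schwarz step like that of Chen et al. (2025).

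## 3 Gap-Dependent Batched Algorithm for MDPs

### 3.1 The Algorithm

A natural baseline lets the batch length grow geometrically and spends $H$ batches at each length, one per layer. The repetition is needed because a longer batch may reach new states, and what lies behind them must be learned before the length grows again. This costs $H\log K$ batches.

**Our approach.** RAE repeats a length only when the data call for it. We show that each repetition permanently settles some state, so the repetitions add to the number of lengths instead of multiplying it. The length does not shrink when actions are eliminated. Their share goes to the survivors, through a design weighted by estimated inverse gaps.

The inputs are an integer $\rho\ge2$ and $\delta\in(0,1)$. Set
$$\iota=\ln(5DSK/\delta),\qquad \beta=16H^2S\iota,\qquad \Lambda=3328\,\rho^2S^3A^3H^7\iota .$$
Before batch $r$, let $n_r(x)$ be the visit counts and $\mathcal A_r(s)$ the active actions. Let $\Pi_r$ be the set of deterministic Markov policies that use only active actions. The empirical rewards and transitions are $\hat r$ and $\hat P$, both zero at unvisited pairs. Define
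$$\tilde P_r(s'|x)=\Big(\sqrt{\hat P(s'|x)}-\sqrt{\iota/n_r(x)}\Big)_+^2,\qquad \varphi_r(x)=\min\{1,\beta/n_r(x)\}.$$
Let $\tilde d^\pi_r$ be $d^\pi$ computed with the substochastic kernel $\tilde P_r$ in place of $P$, extended linearly to mixtures. Let $X_r$ be the set of pairs with $\tilde d^\pi_r(x)>0$ for some $\pi\in\Pi_r$. The remaining uncertainty is measured by
$$u_r=\max_{\pi\in\Pi_r}\sum_x\tilde d^\pi_r(x)\varphi_r(x).$$

**Algorithm 1 (RAE).** Start with all actions active, widths $W_1\equiv H$, and $N_1=1$. For $r=1,2,\dots$, until $K$ episodes have been played:

1. For each $j\ge0$, put $c_{r,j}(s,a)=1/\max\{W_r(s),H2^{-j}\}$. Let $\mu_{r,j}$ be a mixture over $\Pi_r$ that maximizes $\sum_{x\in X_r}c_{r,j}(x)\ln\tilde d^\mu_r(x)$. Let $\mu_r=\sum_{j\ge0}\frac{\mu_{r,j}}{(j+1)(j+2)}$.
2. Play $N_r$ episodes of the following policy $\sigma_r$. Draw $\pi\sim\mu_r$. With probability $1/2$, follow $\pi$. Otherwise draw $h$ uniformly from $\{1,\dots,H\}$, follow $\pi$ before layer $h$, and play uniformly random active actions from layer $h$ on.
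3. Using all the data, compute backwards from layer $H$
$$\hat Q=\hat r+\hat P\hat V,\qquad \hat V(s)=\max_{a\in\mathcal A_r(s)}\hat Q(s,a),$$
$$W_{r+1}(s)=\min\Big\{H,\ \max_{a\in\mathcal A_r(s)}\Big(H\sqrt{\iota/n_{r+1}(s,a)}+\hat PW_{r+1}(s,a)\Big)\Big\}.$$
4. Set $\mathcal A_{r+1}(s)=\{a\in\mathcal A_r(s):\hat V(s)-\hat Q(s,a)\le2W_{r+1}(s)\}$. If $|\Pi_{r+1}|=1$, play that policy in one final batch.
5. If $u_{r+1}\le\Lambda/N_r$, set $N_{r+1}=\rho N_r$. Otherwise set $N_{r+1}=N_r$.

### 3.2 The Analysis

Let $L=1+\lceil\log_\rho K\rceil$, $m=\lceil\log_A\rho\rceil$ and $q=\lceil H/m\rceil$.

**Theorem 2.** With probability at least $1-\delta$, the following hold for Algorithm 1.

1. (Correctness) No optimal action is eliminated, and $\mathrm{gap}(s,a)\le4W_r(s)$ for all $a\in\mathcal A_r(s)$.
2. (Batch complexity) The number of batches is $B\le L+2+(q-1)\min\{S,L\}$.
3. (Regret) The regret is at most both
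$$O\Big(\rho^2B\big(H^4C\iota\log^2(2H/\Delta)+H^2\Lambda\big)\Big)\qquad\text{and}\qquad O\big(\rho^4D^{11}\iota/\Delta\big).$$

Items 1 and 3 also hold, with $B\le qL$, for the fixed-grid variant that multiplies the length by $\rho$ after every $q$ batches and omits the final-batch rule.

The full proof is in Appendix A.

*Proof Sketch.* Step 5 ensures that an active policy uses a poorly estimated transition with probability $O(\rho\Lambda/N_r)$. We split the layers into $q$ blocks. Each repetition of a length extends this control by one block, so no length is used more than $q$ times. Each repetition also makes some state at the start of a block permanently well explored, and there are at most $1+S(q-1)$ such states.

For the regret, we track the expected total width $\Psi_r$ at states where a mistake is still possible. At the right index $j$, the design weights sum to at most $8C$. This gives $\Psi_{r+1}^2\lesssim C(\Psi_r+\Psi_{r+1})/N_r$, up to other factors and lower-order terms, and hence $\Psi_{r+1}\lesssim C/N_r$. ∎

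**Remark 1.** With $\rho=2$, RAE uses $O(\log K+H\min\{S,\log K\})$ batches. The first regret bound becomes $\tilde O(H^5C+S^3A^3H^{10})$, and the second grows only linearly in $\log(K/\delta)$. RAE needs no knowledge of the gaps and no assumption of uniqueness or reachability.

**Remark 2.** Let $\kappa$ be the difference in value between the best and second-best deterministic Markov policies. If $\kappa>0$, then $L$ in item 2 can be replaced by $O(1+\log_\rho(D\iota/\kappa))$. This is proved at the end of Appendix A.3.

## 4 Lower Bounds on the Batch Complexity

### 4.1 The Instances

Each layer $h\ge2$ has a sink and $S-1$ other states. The non-sink states form $S-1$ paths, called *locks*, each with $H-1$ states. From $s_1$, whatever the action, the episode enters each lock with a prescribed probability and otherwise goes to the sink. Sinks lead to sinks.

Every lock state has one secret action. It advances along the lock, or earns reward 1 in layer $H$. Every other action leads to the sink, and all other rewards are zero. All gaps are 0 or 1, so $\Delta=1$.

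### 4.2 The Analysis

**Theorem 3.** Let $\Gamma\ge1$ be an integer, and put $R=256\Gamma$, $\lambda=\lfloor\log_RK\rfloor$ and $z=(H-1)/\lceil\log_AR\rceil$. Suppose an algorithm has expected regret at most $\Gamma$ on all the instances above.

1. (Adaptive grid) On some instance, its expected number of batches is at least $(\lambda+z\min\{S-1,\lambda\})/12$.
2. (Fixed grid) If its grid is fixed, it has at least $\lambda(1+z)/6$ batches.

The full proof is in Appendix B. Appendix C derives Theorem 1 from Theorems 2 and 3.

*Proof Sketch.* A lock with entry probability $p$ is first seen around episode $1/p$ and must be solved by episode $O(\Gamma/p)$. Each batch in this window uncovers only $O(\log_AR)$ secrets. There are $\lambda$ disjoint windows. A single MDP can occupy $S-1$ of them, and a fixed grid must be prepared for all of them. ∎

## 5 Conclusion and Future Work

We have determined the batch complexity of gap-dependent regret in tabular MDPs for both kinds of grid. Several questions remain. Our sum-of-gaps bound has more factors of $H$, more logarithms and a larger additive term than the best sequential bound. For $\Gamma$ below $(SAH\log K)^{c_0}$, we do not have bounds that match up to constants. We have not studied running time or function approximation.

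## A Proof of Theorem 2

Call batch $r$ *complete* if it plays all $N_r$ episodes of $\sigma_r$. Every batch except possibly the last is complete. A *phase* is a maximal run of batches with the same $N_r$. Let $M_{r+1}(x)=\sum_{t\le r}N_td^{\sigma_t}(x)$.

Let $\mathcal E$ be the following event. For all $x$, $s'$ and $1\le n\le K$, the estimates from the first $n$ samples of $x$ satisfy
$$|\hat r(x)+\hat PV^*(x)-Q^*(x)|\le H\sqrt{\iota/n},\qquad \Big|\sqrt{\hat P(s'|x)}-\sqrt{P(s'|x)}\Big|\le\sqrt{\iota/n}.\tag{1}$$
In addition, $n_{r+1}(x)+\iota\ge M_{r+1}(x)/2$ for every $x$ and every complete batch $r$.

Each inequality in (1) fails with probability at most $2e^{-\iota}$. The first is Hoeffding's inequality. The second follows from Chernoff's bound and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$.

For the counts we argue as in Dann et al. (2017). If $I_k$ indicates a visit to $x$ in episode $k$ and has conditional mean $p_k$, then $\exp\sum_{k\le t}(p_k/2-I_k)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Altogether, $\Pr(\mathcal E^c)\le5DSKe^{-\iota}=\delta$.

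From now on we assume $\mathcal E$. Probabilities and expectations refer to a fresh episode, with the data held fixed.

Call a transition $(x,s')$ *$r$-rare* if $n_r(x)P(s'|x)<16H^2\iota$. The set of rare transitions shrinks as $r$ grows. The transition out of $x$ is $r$-rare with probability at most $\varphi_r(x)$. Let $G_{r,h}$ be the event that the episode reaches layer $h$ without using an $r$-rare transition.

**Lemma 1.** We have $\tilde P_r\le P$. For each Markov policy $\pi$ and each pair $x$ in layer $h$,
$$\Pr{}^\pi(x_h=x,\ G_{r,h})\le e\,\tilde d^\pi_r(x).$$
The same holds for states.

*Proof.* By (1), $\sqrt P-2\sqrt{\iota/n_r}\le\sqrt{\tilde P_r}\le\sqrt P$. On a transition that is not $r$-rare, this gives $\tilde P_r\ge(1-\frac1{2H})^2P\ge(1-\frac1H)P$. Multiply along a path, use $(1-1/H)^{H-1}\ge1/e$, and sum over paths. ∎

For $v\ge\iota$ we have $\min\{1,v/n\}\le2v/(n+\iota)$. Also $d^{\sigma_r}\ge\tilde d_r^{\mu_r}/2$. Hence, for every complete batch $r$ and every $v\ge\iota$,
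$$\min\Big\{1,\frac v{n_{r+1}(x)}\Big\}\le\frac{4v}{M_{r+1}(x)}\le\frac{4v}{N_rd^{\sigma_r}(x)}\le\frac{8v}{N_r\tilde d^{\mu_r}_r(x)}.\tag{2}$$

The next lemma is a weighted form of the argument of Kiefer and Wolfowitz (1960).

**Lemma 2.** For $\pi\in\Pi_r$ and $j\ge0$,
$$\sum_xc_{r,j}(x)\frac{\tilde d^\pi_r(x)}{\tilde d_r^{\mu_r}(x)}\le(j+1)(j+2)\sum_{x\in X_r}c_{r,j}(x),\qquad \sum_s\frac{\tilde d^\pi_r(s)}{\tilde d_r^{\mu_r}(s)}\le\sum_x\frac{\tilde d^\pi_r(x)}{\tilde d_r^{\mu_r}(x)}\le2D.$$

*Proof.* The objective in step 1 is finite at the uniform mixture, so a maximizer exists and has positive occupancy on $X_r$. The derivative at $\mu_{r,j}$ in the direction of $\pi$ is nonpositive, which says
$$\sum_{x\in X_r}c_{r,j}(x)\Big(\frac{\tilde d^\pi_r(x)}{\tilde d_r^{\mu_{r,j}}(x)}-1\Big)\le0.$$
The first claim follows because $\mu_{r,j}$ has weight $1/((j+1)(j+2))$ in $\mu_r$. Taking $j=0$, where $c_{r,0}\equiv1/H$, gives the bound $2D$. For states, use $\tilde d_r^\pi(s)=\tilde d_r^\pi(s,\pi(s))$ and $\tilde d_r^{\mu_r}(s)\ge\tilde d_r^{\mu_r}(s,\pi(s))$. ∎

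### A.1 Proof of Correctness

Suppose that all optimal actions are in $\mathcal A_r$. We show by backward induction that, in step 3,
$$|\hat Q(s,a)-Q^*(s,a)|\le W_{r+1}(s)\ \text{ for }a\in\mathcal A_r(s),\qquad |\hat V(s)-V^*(s)|\le W_{r+1}(s).$$
The first difference is at most $H$. By (1) and the induction hypothesis, it is also at most $H\sqrt{\iota/n_{r+1}(s,a)}+\hat PW_{r+1}(s,a)$. The second bound follows by maximizing over $\mathcal A_r(s)$.

So $\hat V(s)-\hat Q(s,a)$ is within $2W_{r+1}(s)$ of $\mathrm{gap}(s,a)$. Optimal actions therefore survive, and every survivor has gap at most $4W_{r+1}(s)$. The case $r=1$ of item 1 is immediate. ∎

### A.2 Proof of Batch Complexity

Split the layers into $q$ consecutive blocks of $m$ layers, the last possibly shorter. A *checkpoint* is a state in the first layer of a block. The set $\mathcal C$ of checkpoints has size at most $1+S(q-1)$. For $s\in\mathcal C$, define
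$$\chi_r(s)=\max_{\pi\in\Pi_r}\ \sum_{x\text{ in the block of }s}d^\pi(x|s)\varphi_r(x).$$
This is at most the length of the block.

Let $\ell_{r,b}$ be the maximum, over $\pi\in\Pi_r$, of the probability of using an $r$-rare transition out of a layer in the first $b$ blocks. Put $\ell_{r,0}=0$ and $\ell_r=\ell_{r,q}$. Both $\chi_r(s)$ and $\ell_{r,b}$ are nonincreasing in $r$. We have
$$\ell_r\le e\,u_r,\qquad u_r\le\max_{\pi\in\Pi_r}\sum_{s\in\mathcal C}\tilde d^\pi_r(s)\chi_r(s).\tag{3}$$
For the first inequality, decompose on the first rare transition and apply Lemma 1. For the second, decompose each path at the checkpoint of its last block and use $\tilde P_r\le P$.

We also need a transfer inequality. Suppose $v:\mathcal C\to[0,\infty)$ sums to at most $\zeta$ along every trajectory. Splitting on whether an $r$-rare transition occurs before the last block, Lemma 1 gives, for $\pi\in\Pi_r$,
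$$\sum_{s\in\mathcal C}d^\pi(s)v(s)\le e\sum_{s\in\mathcal C}\tilde d_r^\pi(s)v(s)+\zeta\,\ell_{r,q-1}.\tag{4}$$

**Lemma 3.** For every $r$, $N_r\ell_r\le e\rho\Lambda$.

*Proof.* In the first phase, $N_r=1$. If $r$ starts a later phase, step 5 gives $u_r\le\rho\Lambda/N_r$, and (3) applies. Within a phase, $\ell_r$ does not increase. ∎

Put $\theta=8\beta HDA\rho$, so that $\Lambda=26\rho H^2\theta D$.

**Lemma 4.** If batch $r$ is complete and $\pi\in\Pi_r$, then
$$\sum_{s\in\mathcal C}\tilde d^\pi_r(s)\chi_{r+1}(s)\le2\theta D/N_r.$$

*Proof.* Fix $s\in\mathcal C$, a policy $\pi'\in\Pi_{r+1}$, and a pair $x$ in the block of $s$. With probability $1/(2H)$, the policy $\sigma_r$ starts playing uniformly in the layer of $s$. Along any path within the block, it then agrees with $\pi'$ with probability at least $A^{-m}\ge1/(A\rho)$. Therefore
$$d^{\sigma_r}(x)\ge\frac{\tilde d^{\mu_r}_r(s)\,d^{\pi'}(x|s)}{2HA\rho}.$$
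By (2), $\varphi_{r+1}(x)\le4\beta/(N_rd^{\sigma_r}(x))$. Summing over at most $D$ pairs gives $\chi_{r+1}(s)\le\theta/(N_r\tilde d^{\mu_r}_r(s))$. Now apply Lemma 2. ∎

**Lemma 5.** After $q$ consecutive complete batches of the same length $N$, the test in step 5 passes.

*Proof.* Let $r$ be one of these batches. Suppose an episode uses an $(r+1)$-rare transition out of the first $b$ blocks. Then it either uses an $r$-rare transition out of the first $b-1$ blocks, or it reaches block $b$ without one and uses an $(r+1)$-rare transition there. From checkpoint $s$, the latter step has probability at most $\chi_{r+1}(s)$. Lemmas 1 and 4 give
$$\ell_{r+1,b}\le\ell_{r,b-1}+6\theta D/N.$$
If $r$ is the last of the $q$ batches, it follows that $\ell_{r,q-1}\le6(q-1)\theta D/N$. Apply (3), the bound $\tilde d^\pi_{r+1}\le d^\pi$, inequality (4) with $v=\chi_{r+1}$ and $\zeta=H$, and Lemma 4:
$$u_{r+1}\le\frac{6\theta D}N+H\ell_{r,q-1}\le\frac{6H^2\theta D}N\le\frac\Lambda N.\qquad∎$$

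Let $\eta=1/(6\rho H)$. Call $s\in\mathcal C$ *settled at $r$* if $\chi_r(s)\le\eta$. A settled checkpoint stays settled.

**Lemma 6.** If batch $r$ is complete and is not the first of its phase, then some checkpoint is settled at $r+1$ but not at $r$.

*Proof.* Let $N=N_r=N_{r-1}$. By step 5, $u_r>\Lambda/N$. Suppose that no new checkpoint is settled, and fix $\pi\in\Pi_r$.

Each $s$ that is unsettled at $r$ then has $\chi_{r+1}(s)>\eta$, so $\chi_r(s)\le H\le6\rho H^2\chi_{r+1}(s)$. By Lemma 4,
$$\sum_{s\text{ unsettled}}\tilde d_r^\pi(s)\chi_r(s)\le\frac{12\rho H^2\theta D}N.$$
For the settled checkpoints, use $\tilde d^\pi_r\le d^\pi$ and apply (4) at index $r-1$ with $\zeta=H\eta$. Lemmas 3 and 4 at index $r-1$ give
$$\sum_{s\text{ settled}}\tilde d_r^\pi(s)\chi_r(s)\le\frac{6\theta D}N+H\eta\,\ell_{r-1}\le\frac{6\theta D+\Lambda/2}N.$$
Since $\rho H^2\ge8$, the two sums total at most $(13\rho H^2\theta D+\Lambda/2)/N=\Lambda/N$. By (3), $u_r\le\Lambda/N$, a contradiction. ∎

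A phase with length $\rho^i$, $i\ge1$, starts only if $\rho^{i-1}<K$. So there are at most $L$ phases. Lemma 5 gives $B\le qL+1$, and Lemma 6 gives $B\le L+|\mathcal C|+1$. Together they prove item 2.

For the fixed-grid variant, Lemma 5 shows that the test passes whenever the length grows, so Lemma 3 still holds. The regret proof below uses the grid only through Lemma 3 and the inequality $N_r\le\rho N_{r-1}$. ∎

### A.3 Proof of Regret

Let $j=\lceil\log(4H/\Delta)\rceil$, $J=(j+1)(j+2)$ and $g=H2^{-j}\in(\Delta/8,\Delta/4]$. Define
$$\Psi_r=\max_{\pi\in\Pi_r}\sum_{h=1}^H\mathbb E^\pi\big[W_r(s_h)\mathbf 1\{W_r(s_h)\ge g\}\big].$$
If $W_r(s)<g$, every active action at $s$ has gap below $\Delta$, and hence gap zero. The regret of a policy equals the expected sum of the gaps along its trajectory. Moreover, $\sigma_r$ is a mixture over $\Pi_r$, because an episode visits no state twice. So batch $r$ has regret at most $4N_r\Psi_r$. The final batch of step 4 has regret zero.

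Item 1 also shows that the estimated complexity is bounded by the true one:
$$\sum_{x\in X_r}c_{r,j}(x)\le\sum_x\frac1{\max\{\mathrm{gap}(x)/4,\ \Delta/8\}}\le8C.\tag{5}$$

*Unrolling the widths.* Fix a complete batch $r$. Put $y=2HS\iota$ and
$$f_r(x)=H\min\Big\{1,\ \sqrt{\iota/n_{r+1}(x)}+y/n_{r+1}(x)\Big\}.$$
Let $\pi^+\in\Pi_r$ attain the maxima in the definition of $W_{r+1}$. By (1), $\hat P\le(1+\frac1H)P+(H+1)\iota/n_{r+1}$ entrywise. Hence, for $x=(s,\pi^+(s))$,
$$W_{r+1}(s)\le f_r(x)+(1+\tfrac1H)PW_{r+1}(x).$$

Let $\pi\in\Pi_{r+1}$ attain $\Psi_{r+1}$, and let $\psi_h$ be its $h$-th term. Fix $h$. Consider the policy $\pi'\in\Pi_r$ that follows $\pi$ before layer $h$ and $\pi^+$ from layer $h$ on. Let $F=\{W_{r+1}(s_h)\ge g\}$. For $x$ in a layer $i\ge h$, put
$$\nu(x)=\Pr{}^{\pi'}(F,\ G_{r,i},\ x_i=x),$$
and put $\nu=0$ on earlier layers. By Lemma 1 and Markov's inequality,
$$\nu\le d^{\pi'},\qquad \nu\le e\,\tilde d_r^{\pi'},\qquad \sum_x\nu(x)\le H\Pr(F)\le H\psi_h/g.\tag{6}$$

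Let $\xi_i=\mathbb E^{\pi'}[W_{r+1}(s_i)\mathbf 1\{F,G_{r,i}\}]$, with $\xi_{H+1}=0$ and $G_{r,H+1}=G_{r,H}$. Then $\psi_h\le\xi_h+H\Pr(G_{r,h}^c)$, and for $i\ge h$,
$$\xi_i\le\sum_{x\text{ in layer }i}\nu(x)f_r(x)+(1+\tfrac1H)\big(\xi_{i+1}+H\Pr(G_{r,i}\setminus G_{r,i+1})\big).$$
The events $G^c_{r,h}$ and $G_{r,i}\setminus G_{r,i+1}$ are disjoint, and their total probability is at most $\ell_r$. Iterating gives
$$\psi_h\le e\sum_x\nu(x)f_r(x)+eH\ell_r.\tag{7}$$

*The first bound.* By (2),
$$f_r(x)\le H\sqrt{\frac{8\iota}{N_r\tilde d_r^{\mu_r}(x)}}+\frac{8Hy}{N_r\tilde d_r^{\mu_r}(x)}.$$
By (6) and Lemma 2, $\sum_x\nu(x)/\tilde d^{\mu_r}_r(x)\le2eD$. Also $1/c_{r,j}(s,a)\le W_r(s)\mathbf 1\{W_r(s)\ge g\}+g$. So Cauchy–Schwarz, (5), (6) and Lemma 2 give
$$\sum_x\frac{\nu(x)}{\sqrt{\tilde d_r^{\mu_r}(x)}}\le\sqrt{\sum_x\frac{\nu(x)}{c_{r,j}(x)}}\ \sqrt{\sum_x\frac{c_{r,j}(x)\nu(x)}{\tilde d_r^{\mu_r}(x)}}\le\sqrt{(\Psi_r+H\psi_h)\,8eJC}.$$
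Insert these estimates in (7) and sum over $h$. We use Lemma 3 and the inequality $\sum_h\sqrt{\Psi_r+H\psi_h}\le H\sqrt{\Psi_r+\Psi_{r+1}}$. The result is
$$\Psi_{r+1}\le\sqrt{\frac{\gamma_1(\Psi_r+\Psi_{r+1})}{N_r}}+\frac{\gamma_2}{N_r}\le\frac{\rho\gamma_1+\gamma_2}{N_r}+\frac{\Psi_r+\Psi_{r+1}}{4\rho},$$
where $\gamma_1=64e^3H^4\iota JC$ and $\gamma_2=8\rho H^2\Lambda$.

Let $\Phi=2(\rho\gamma_1+\gamma_2)$ and $N_0=1$. We claim that
$$\Psi_r\le\Phi/N_{r-1}.\tag{8}$$
For $r=1$ this holds because $\Psi_1\le H^2$. If it holds for $r$, then $\Psi_r\le\rho\Phi/N_r$. The recursion then gives $\frac34\Psi_{r+1}\le\frac34\Phi/N_r$, which proves the claim. The total regret is therefore at most $4\rho\Phi B$, which is the first bound.

*The second bound.* Let $T_r=\{x:f_r(x)>g/(2eH)\}$. By (6), the pairs outside $T_r$ contribute at most $\psi_h/2$ to the right side of (7). Lemma 2 gives $e\,\tilde d^{\pi'}_r\le4eD\,d^{\sigma_r}$ for every $\pi'\in\Pi_r$. Hence
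$$\Psi_{r+1}\le8e^2HD\sum_{x\in T_r}d^{\sigma_r}(x)f_r(x)+2eH^2\ell_r.\tag{9}$$
We multiply (9) by $N_r$ and sum over the complete batches.

For the first term, (2) gives
$$f_r(x)\le2H\sqrt{\min\{1,y/n_{r+1}(x)\}}\le4H\sqrt{y/M_{r+1}(x)}.$$
So $x\in T_r$ implies $\sqrt{M_{r+1}(x)}<8eH^2\sqrt y/g$. Since $(M_{r+1}-M_r)/\sqrt{M_{r+1}}\le2(\sqrt{M_{r+1}}-\sqrt{M_r})$, telescoping gives
$$\sum_{r:\,x\in T_r}N_rd^{\sigma_r}(x)f_r(x)\le64eH^3y/g.$$

For the second term, there are at most $SD$ batches during which some transition stops being rare. Each of them has $N_r\ell_r\le e\rho\Lambda$. In every other batch, Lemma 1 gives
$$\ell_r\le4eD\sum_{(x,s')\ (r+1)\text{-rare}}d^{\sigma_r}(x)P(s'|x).$$
While $(x,s')$ is $(r+1)$-rare, the event $\mathcal E$ implies $M_{r+1}(x)P(s'|x)\le2(16H^2\iota+\iota)$. Therefore
$$\sum_rN_r\ell_r\le SD\big(e\rho\Lambda+8eD(16H^2+1)\iota\big)=O(\rho SD\Lambda).$$

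The regret is at most $4H^2+4\rho\sum_rN_r\Psi_{r+1}$, which is now $O(\rho H^4D^2y/\Delta+\rho^2H^2SD\Lambda)$. Since $\Delta\le H$, this is $O(\rho^4D^{11}\iota/\Delta)$. ∎

*Proof of Remark 2.* If $|\Pi_{r+1}|\ge2$, some active policy has regret at least $\kappa$. By (8), $N_r\le4\Phi/\kappa$. So there are at most $2+\log_\rho(4\Phi/\kappa)$ phases. Changing an optimal policy at a pair of gap $\Delta$ shows that $\kappa\le\Delta$. Hence $\Phi$ is polynomial in $\rho$, $D$, $\iota$ and $1/\kappa$. ∎

## B Proof of Theorem 3

Draw all secrets independently and uniformly, and include this draw in all probabilities below. An episode *fails* if it enters a lock and earns nothing. The expected regret equals the expected number of failures, so this number is at most $\Gamma$.

For $i=1,\dots,\lambda$, let $p_i=1/(8R^{i-1})$. Then $p_iR^i=32\Gamma$ and $\sum_ip_i<1$. *Window $i$* consists of episodes $R^{i-1}+1,\dots,R^i$. Let $Y_i+1$ be the number of batches that meet it, so that $B\ge\sum_iY_i$.

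**Lemma 7.** Suppose some lock has entry probability $p_i$. Let $U$ be the event that none of the first $R^{i-1}$ episodes enters it. Then $\Pr(U,\ Y_i=0)\le1/8$ and $\mathbb EY_i\ge(1+z)/6$.

*Proof.* A union bound gives $\Pr(U^c)\le1/8$.

Consider the event that the batch containing episode $R^{i-1}+1$ covers the whole window, and that the lock was not entered before this batch began. This event contains $U\cap\{Y_i=0\}$ and is determined at the start of the batch. Given it, the first secret is still uniform. Each episode of the window therefore fails with probability at least $p_i/2$. The conditional expected number of failures is at least $p_i(R^i-R^{i-1})/2\ge8\Gamma$, so the event has probability at most $1/8$. This proves the first claim, and it also gives $\mathbb EY_i\ge3/4$.

Now let $w=\lceil\log_AR\rceil$. The *depth* of an episode is the number of correct actions it plays in this lock. For a given batch, let $Z$ be the largest depth in earlier batches, with $Z=0$ initially. No action has yet been played at positions $Z+2,Z+3,\dots$ of the lock. Their secrets are therefore independent and uniform, given the earlier data and the learner's random bits.

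Say that an episode of the batch *jumps* if its depth exceeds $Z+w$. This requires entering the lock and guessing $w$ of these secrets, so it has probability at most $p_iA^{-w}\le p_i/R$. Among the first $R^i$ episodes:

- some episode jumps with probability at most $p_iR^{i-1}=1/8$;
- fewer than $16\Gamma$ enter the lock with probability at most $e^{-4\Gamma}\le1/8$, by Chernoff's bound;
- at least $16\Gamma$ fail with probability at most $1/16$, by Markov's inequality.

So with probability at least $1/2$, $U$ holds and none of these three events occurs. In that case some episode in the window reaches depth $H-1$. The largest depth is zero before the window, and within the window it grows by at most $w$ per batch. Hence $(Y_i+1)w\ge H-1$, which gives $\mathbb EY_i\ge(z-1)/2$.

Finally, $\max\{3/4,(z-1)/2\}\ge(1+z)/6$. ∎

*Fixed grid.* The numbers $Y_i$ do not depend on the instance. For each $i$, apply Lemma 7 to the instance in which one lock has entry probability $p_i$ and the others have zero. This gives $B\ge\lambda(1+z)/6$.

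*Adaptive grid.* Let $k=\min\{S-1,\lambda\}$, and give $k$ locks the entry probabilities $p_1,\dots,p_k$. By Lemma 7, $\mathbb EB\ge kz/6$.

Next, let $\Pr_0$ refer to the instance in which all entry probabilities are zero. Couple it with the instance in which a single lock has entry probability $p_i$, using the same random bits for the learner. The event $U$ is independent of these bits. On $U$, the two runs agree through episode $R^{i-1}$, so they choose the same batch containing episode $R^{i-1}+1$. By Lemma 7,
$$\tfrac78\Pr{}_0(Y_i=0)\le\Pr(U,\ Y_i=0)\le\tfrac18.$$
Thus $\mathbb E_0B\ge6\lambda/7$.

The larger of the two bounds is at least $(\lambda+kz)/12$. Some fixed choice of the secrets attains at least this average. ∎

## C Proof of Theorem 1

*Upper bounds.* Run RAE with $\rho=\lfloor\Gamma^{1/8}\rfloor$ and $\delta=1/(KH^2)$. For large $c_0$, we have $\rho\ge\Gamma^{1/16}\ge2$. Hence $L=O(L_\Gamma)$ and $q-1<H/m\le16H_\Gamma$.

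Since $\iota=O(D\log K)$, the second regret bound of Theorem 2 is $O(\sqrt\Gamma\,D^{12}\log K)/\Delta$. For large $c_0$ this is at most $\Gamma/(2\Delta)$. The failure event adds at most $\delta KH\le1/\Delta$ to the expected regret. So RAE and its fixed-grid variant are both $\Gamma$-good.

To make the adaptive batch bound hold surely, play all remaining episodes in one batch if the bound in item 2 is about to be exceeded. This never happens on $\mathcal E$. The numbers of batches are then $O(L_\Gamma+H_\Gamma\min\{S,L_\Gamma\})$ on the adaptive grid and $qL=O(L_\Gamma+H_\Gamma L_\Gamma)$ on the fixed grid.

*Lower bounds.* A $\Gamma$-good algorithm satisfies the hypothesis of Theorem 3, because those instances have $\Delta=1$. For large $c_0$ we have $\Gamma\ge\max\{256,A\}$, so $R\le\Gamma^2$. Since $L_\Gamma\ge2$,
$$\lambda\ge\lfloor L_\Gamma/2\rfloor\ge L_\Gamma/4,\qquad z\ge\frac{H/2}{3\log_A\Gamma}=\frac{H_\Gamma}6,\qquad S-1\ge S/2.$$
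Theorem 3 now gives both lower bounds. ∎
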